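# Deterministic quasi-Monte Carlo simulation of smooth Markov chains: the optimal exponent for the balanced batch sort

Claude

*Autonomous unpublished manuscript*

**Abstract**

El Haddad, Lécot, L'Ecuyer and Nassif simulate $N$ copies of a Markov chain in $\mathbb R^s$ by sorting the copies on successive coordinates and advancing them with a net. We show that this deterministic method can beat the Monte Carlo rate in every dimension. With balanced batch sizes, one fixed table of nets gives an error $O((NJ)^{\kappa/r}N^{-1/2-1/(2s)})$ after $J$ steps, where $\kappa$ depends only on the dimensions. The bound holds simultaneously for all $C^r$ payoffs and all contracting $C^r$ chains on a compact box with a given input law and bounded transition densities in each coordinate. The table is not explicit, but almost every scrambling provides one. The same bound holds for Euler schemes whose smooth data are constant outside a compact set and have noise in each coordinate, provided that the states are rounded when the volatility is not constant. For $s\ge2$ the exponent is optimal: for a suitable input law and balanced batch sizes, no table of nets with stratified coordinates does better on smooth contracting chains.

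*Keywords:* Markov chain, quasi-Monte Carlo method, batch sort, worst-case error, scrambled net.

## 1. Introduction

Monte Carlo (MC) simulation of a Markov chain with $N$ paths has an error of order $N^{-1/2}$. A quasi-Monte Carlo (QMC) method aims at a smaller error, guaranteed for a whole class of problems by points chosen once and for all. One can treat $J$ steps of the chain as a single integral, but its dimension grows with $J$. Methods that advance all the copies together, and sort them between steps, use points of fixed dimension. The question is whether they keep the QMC guarantee.

We use the terminology of [14]. An *elementary interval* in base $b$ is a product of intervals of the form $[ab^{-l},(a+1)b^{-l})\subset[0,1)$, with $a,l$ nonnegative integers. A set $Y$ of $N=b^m$ points of $[0,1)^n$ is a *$(t,m,n)$-net* if each elementary interval of volume $b^{t-m}$ contains $b^t$ of them. For an integrable $F$ we put
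$$D(F,Y):=\frac1N\sum_{y\in Y}F(y)-\int F .$$

Reordering was used for kinetic equations by Lécot [9] and for the heat equation by Morokoff and Caflisch [13]. El Haddad, Lécot, L'Ecuyer and Nassif [4] applied it to chains in $\mathbb R^s$, with what is now called the *batch sort*. For independent coordinates with monotone transitions, they bound the star discrepancy of the states. With the best batch sizes their bound is $JN^{-1/(s+1)}$ up to logarithms, which is never better than the MC rate. Their experiments show about $N^{-0.84}$ for $s=2$.

The faster rates proved for sorted simulation concern randomized versions, applied to one model at a time; see [11] for a survey. The variance is $O(N^{-3/2})$ for certain scalar chains [10], and $o(N^{-1})$ with a Hilbert curve sort [5]. Li, Wang, Deng and Liu [12] obtain a mean square error $O(N^{-1-4/(s(s+4))})$ for Lipschitz models with $s>1$. For Metropolis–Hastings chains with a fixed horizon, Du, Dick, Pan and Zhu [3] obtain $O(N^{-4/3})$ when $s=1$, and a conditional bound $O(N^{-1-1/(s+2)})$ in general. These results do not give points that work for all models at once. Sorting makes the output discontinuous in the model, as resampling does in particle filters [7], so the usual covering argument fails.

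In the present work we show that the best worst-case exponent of the method of [4], with balanced batch sizes, is
$$\frac12+\frac1{2s}.$$
Theorem 1 is a general upper bound, uniform over a class of models. It yields this exponent, up to a factor $(NJ)^{\kappa/r}$, for contracting $C^r$ chains with bounded coordinate densities (Section 4.1) and for a class of Euler schemes (Section 4.2). No product structure or monotonicity of the transition maps is needed. Theorem 2 is the matching lower bound for $s\ge 2$. It uses one input law and holds for *every* table of the nets defined in Section 2.2. To our knowledge, these are the first deterministic bounds below $N^{-1/2}$ for this method when $s\geq2$. They concern expected payoffs rather than the star discrepancy, and the tables are obtained by the probabilistic method.

Several tools have precedents. Deterministic inputs for a single chain were obtained by random choice in [2]. The decomposition in Lemma 1 is that of Owen [16]. The lists of corrections in Theorem 1 resemble the experts of [1], and bounded densities play the role they have in smoothed online learning [6]. The lower bound is an averaging argument in the tradition of Roth [18].

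## 2. The method

Let $E\subset\mathbb R^s$ be a product of closed intervals that contains $0$, and let $|\cdot|$ be the maximum norm. The chain is
$$X_0=0,\qquad X_j=\varphi_j(X_{j-1},\xi_j),\qquad \xi_j=Q(U_j),\qquad 1\le j\le J. \tag{1}$$
The $U_j$ are independent and uniform on $[0,1)^d$, and $Q(u)=(Q_1(u_1),\dots,Q_d(u_d))$ with each $Q_i$ nondecreasing. Another starting point, or a random initial state, is incorporated in $\varphi_1$. Until Section 4.2, $Q$ takes values in $\Xi:=[-R,R]^d$. The maps $\varphi_j:E\times\Xi\to E$ are measurable.

A *model* is a tuple $\theta=(\varphi_1,\dots,\varphi_J,f)$, where $f:E\to\mathbb R$ is the payoff. We want to compute $\mu(\theta):=\mathbb E f(X_J)$. Put $n:=s+d$, fix $b\ge2$ and $t\ge0$, and let $N=b^m$ with $m=d_1+\dots+d_s\ge1$. The batch sizes are *balanced* if $|d_i-m/s|<1$ for all $i$.

### 2.1. Relabeling the states

The copies are numbered $k=0,\dots,N-1$. Let $\prec_i$ be their order by the $i$th coordinate, with ties broken by number. Split the copies into $b^{d_1}$ equal consecutive batches for $\prec_1$. Split each batch into $b^{d_2}$ equal consecutive batches for $\prec_2$, and continue up to $\prec_s$. Each copy receives a label $a=(a_1,\dots,a_s)$ with $0\le a_i<b^{d_i}$. The labels depend only on the $s$ orders.

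### 2.2. Transition

Write a point of $[0,1)^n$ as $(y',u)$ with $y'\in[0,1)^s$. A $(t,m,n)$-net is *admissible* if its projection on $y'$ is a $(0,m,s)$-net, as required in [4], and its projection on each coordinate of $u$ is a $(0,m,1)$-net. Faure nets in a prime base $b\ge n$ are admissible, and so are Sobol' nets when $s\le2$. An admissible net has exactly one point with $y'$ in
$$I_a:=\prod_{i=1}^s[a_ib^{-d_i},(a_i+1)b^{-d_i}).$$
We denote the last $d$ coordinates of this point by $u_a$.

A *driver* is a table that contains, for each $m$, admissible nets $Y^1,Y^2,\dots$. All copies start at $0$. At step $j$ they are relabeled, and the copy $k$ with label $a$ moves to
$$x_k^j=\varphi_j\big(x_k^{j-1},Q(u_a^j)\big). \tag{2}$$
The error is
$$\operatorname{Err}(\theta):=\Big|\frac1N\sum_kf(x_k^J)-\mu(\theta)\Big|.$$

This is the method of [4], and we call it the method with precision $\delta=0$. When $E=\mathbb R^s$ we also consider a precision $\delta\in(0,1]$. Each coordinate of (2) is then rounded to the nearest multiple of $\delta$, upwards in case of a tie.

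### 2.3. Choosing the driver

We use nested uniform scrambling [15]. To each coordinate $i$ and each finite digit string $w$, attach an independent uniform permutation $\pi_{i,w}$ of $\{0,\dots,b-1\}$. A digit of the $i$th coordinate that is preceded by $w$ is replaced by its image under $\pi_{i,w}$. Each scrambled point is uniform, and admissibility is preserved almost surely. Each $u_a$ is also uniform, because the point that carries the label $a$ is selected by the scrambling of $y'$ alone.

Start from any driver and scramble its nets independently. Probabilities, and the words "almost every driver", refer to this measure. The driver is drawn once and then used for all models.

## 3. Convergence

In this section, $C$ denotes constants that depend only on $b,t,s,d$. For $p\ge2$, martingale differences $V_1,V_2,\dots$ satisfy [17]
$$\Big\|\sum_lV_l\Big\|_p^2\le(p-1)\sum_l\|V_l\|_p^2 . \tag{3}$$
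Call a function $W\ge0$ an *envelope* if $W^2$ is a nonnegative linear combination of indicators of elementary intervals of volume at least $b^{t-m}$.

**Lemma 1.** *Let $Y$ be a scrambled $(t,m,n)$-net, and let $|F|\le W$ for an envelope $W$. For $p\ge2$,*
$$\|D(F,Y)\|_p\le C\,p^{n/2}m^nN^{-1/2}\|W\|_{L^2}.$$

*Proof.* Let $A^i_l$ average over the elementary intervals of length $b^{-l}$ in the $i$th variable. Put
$$\Delta^i_0=A^i_0,\qquad \Delta^i_l=A^i_l-A^i_{l-1}\quad(1\le l\le m),\qquad \Delta^i_{m+1}=\mathrm{Id}-A^i_m.$$
Then $F$ is the sum of the $(m+2)^n$ functions $F_{\mathbf l}=\prod_i\Delta^i_{l_i}F$. If $\sum l_i\le m-t$, the net integrates $F_{\mathbf l}$ exactly. Fix any other $\mathbf l$, and note that $\int F_{\mathbf l}=0$.

Put $l_i^-=\max(l_i-1,0)$. Group the unscrambled points by the elementary intervals $B=\prod B_i$ with sides $b^{-l_i^-}$. The number $N_B$ of points in $B$ is at most $b^{t+n}$. Condition on all $\pi_{i,w}$ with $w$ shorter than $l_i^-$. This fixes the elementary interval $B'$ to which $B$ is sent.

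Let $T_B$ be the sum of $F_{\mathbf l}$ over the scrambled points of $B$. For $l_i\ge1$, let $\Pi(i,B_i)$ be the family of all $\pi_{i,w}$ such that $w$ begins with the digits of $B_i$. These families are independent, and $T_B$ depends on one of them for each such $i$. If only $\Pi(i,B_i)$ is integrated out, the $i$th coordinate of each point is uniform on $B_i'$, so $T_B$ has mean zero. We may therefore apply (3) to the sum over $B_i$, one coordinate after another. Conditionally,
$$\Big\|\sum_BT_B\Big\|_p^2\le p^n\sum_B\|T_B\|_\infty^2 .$$

The function $F_{\mathbf l}$ is a signed sum of at most $2^n$ partial averages of $F$, and $W$ is constant on elementary cubes of side $b^{-m}$. On $B'$, each of these averages is thus bounded by the mean of $W$ on a subinterval of relative volume at least $b^{-n}$. Hence
$$F_{\mathbf l}^2\le(2b)^{2n}\,\overline{W^2},\qquad \overline{W^2}:=\prod_iA^i_{l_i^-}(W^2).$$
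The function $\overline{W^2}$ is constant on each $B'$. It is again a combination of indicators of elementary intervals of volume at least $b^{t-m}$, so $Y$ integrates it exactly. Since $N_B^2\le CN_B$,
$$\sum_B\|T_B\|_\infty^2\le C\sum_{y\in Y}\overline{W^2}(y)=CN\int W^2 .$$
Remove the conditioning, take square roots, divide by $N$ and sum over $\mathbf l$. ∎

We next bound the error of one step. For a nonempty $S\subset\{1,\dots,d\}$, let $\partial_S=\prod_{i\in S}\partial/\partial\xi_i$. For $G\in C^{d+1}(E\times\Xi)$, let $\|G\|_*$ be the largest supremum norm of the functions $\partial_SG$ and $\partial_{x_i}\partial_SG$. For a measurable $G$ put
$$\rho:=\Big(\sum_{i=1}^sb^{-d_i}\Big)^{1/2},\qquad [G]:=\inf_{G=G'+G''}\Big(\rho\|G'\|_*+\sup_{x,\xi,\xi'}|G''(x,\xi)-G''(x,\xi')|\Big). \tag{4}$$
For balanced batch sizes, $\rho\le CN^{-1/(2s)}$.

**Lemma 2.** *Assume $d_s\ge t$. Let $(x_a)$ be fixed states of diameter at most $\ell$, labeled by a batch sort with any rule for ties. For a scrambled admissible net and $p\ge2$,*
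$$\Big\|\frac1N\sum_a\big(G(x_a,Q(u_a))-\mathbb EG(x_a,\xi)\big)\Big\|_p\le C(1+R)^d(1+\ell)\,p^{n/2}m^{n+d/2}N^{-1/2}[G].$$

*Proof.* The random variable is $D(F,Y)$, where $F(y',u)=G(x_a,Q(u))$ for $y'\in I_a$. Functions of $a$ alone are integrated exactly. For the part $G''$, subtract $G''(x_a,0)$ and use Lemma 1 with a constant envelope.

For the part $G'$, let $(v_S,-R)$ have the coordinates $v_i$ for $i\in S$ and $-R$ elsewhere. Then
$$G'(x,\xi)=G'(x,-R,\dots,-R)+\sum_{S\neq\emptyset}\int_{[-R,R]^S}\partial_SG'(x,(v_S,-R))\prod_{i\in S}1_{\{\xi_i>v_i\}}\,dv_S .$$
By Minkowski's inequality, at the cost of a factor $(1+2R)^d\|G'\|_*$, it suffices to treat $F=g(x_a)1_B(u)$. Here $g$ and its first partial derivatives are bounded by $1$, and $B$ is a box with upper corner $(1,\dots,1)$.

Call $c=(a_1,\dots,a_{s-1})$ a *column*. Let $z_c$ be the first $s-1$ coordinates of one state of that column. For $i<s$, let $w_{c,i}$ be the range of the $i$th coordinate in the batch $(a_1,\dots,a_i)$. For fixed $a_1,\dots,a_{i-1}$, these ranges sum over $a_i$ to at most $\ell$. The mean of $w_{c,i}^2$ over the columns is therefore at most $\ell^2b^{-d_i}$. Now
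$$|g(x_a)-g(z_c,x_{a,s})|\le\sum_{i<s}w_{c,i},$$
and the right side is an envelope of norm at most $C\ell\rho$. By Lemma 1 we may replace $g(x_a)$ by $g(z_c,x_{a,s})$.

With $\tau_0=\min_ax_{a,s}$ and $\tau_1=\max_ax_{a,s}$, we have
$$g(z_c,x_{a,s})=g(z_c,\tau_0)+\int_{\tau_0}^{\tau_1}\partial_{x_s}g(z_c,\tau)\,1_{\{x_{a,s}>\tau\}}\,d\tau .$$
In a column, $x_{a,s}$ is nondecreasing in $a_s$. At the cost of a factor $1+\ell$, we are thus reduced to functions that equal $\gamma_c1_{B_c}(y_s,u)$ on the column $c$. Here $|\gamma_c|\le1$, and $B_c\subset[0,1)^{d+1}$ is a box with upper corner $(1,\dots,1)$.

Let $\nu\geq0$ be an integer. Up to a null set, such a box in dimension $q$ is a disjoint union of elementary intervals of volume at least $b^{-\nu}$ and a remainder covered by $C(\nu+1)^{q-1}$ elementary intervals of volume $b^{-\nu}$. To see this, split the first side into at most $b$ elementary intervals of each length $b^{-l}$, $0\le l\le\nu$, and a piece contained in one elementary interval of length $b^{-\nu}$. This last piece costs one covering interval. Over an interval of length $b^{-l}$, use induction on $q$ with $\nu-l$ in place of $\nu$.

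Take $q=d+1$ and $\nu=d_s-t$. A column has volume $b^{d_s-m}$, so the inner intervals are integrated exactly. The remainders have an envelope with $\int W^2\le Cm^db^{-d_s}\le Cm^d\rho^2$. Lemma 1 completes the proof. ∎

We now turn to the complete algorithm. For a model $\theta$ define
$$\psi_J=f,\qquad G_j(x,\xi)=\psi_j(\varphi_j(x,\xi)),\qquad \psi_{j-1}(x)=\mathbb EG_j(x,\xi),$$
so that $\mu(\theta)=\psi_0(0)$. The distance between two models is the largest supremum distance between their corresponding maps. A *perturbed chain* is (1) with a term of norm at most $2\delta$ added at each step, each $\xi_j$ remaining independent of the past.

**Theorem 1.** *Assume $d_s\ge t$ and $\Lambda\ge1$. Let $\Theta$ be a set of models with $J$ steps such that, for each model and each $j$:*

*(i) for every $x$, each coordinate of the random vector $\varphi_j(x,\xi_j)$ has a density bounded by $\Lambda$ and supported in an interval of length $\Lambda$;*

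*(ii) $\psi_j$ and all the maps $\varphi_j(\cdot,\xi)$ are $\Lambda$-Lipschitz;*

*(iii) if $\delta=0$, the maps $\varphi_j(\cdot,\xi)$ are $L_j$-Lipschitz, with $L_lL_{l+1}\cdots L_j\le\Lambda$ for all $l\le j$.*

*Put $Z=2sNJ\Lambda$ if $\delta=0$, and $Z=2sNJ\Lambda/\delta$ otherwise. Put $\varepsilon=Z^{-(3s+d+4)}$. Let $p\ge2\log Z$ and $M\ge1$ be such that:*

*(iv) $\Theta$ is covered by at most $e^p$ balls of radius $\varepsilon$ with centers in $\Theta$;*

*(v) every perturbed chain of a model in $\Theta$ satisfies $\|X_j\|_p\le M$ for all $j$.*

*Then, with probability at least $1-2e^{-p}$, the driver satisfies*
$$\sup_{\theta\in\Theta}\operatorname{Err}(\theta)\le\frac{C(1+R)^dMp^{2n}V}{\sqrt N}+C\Big(\Lambda J\delta+\frac1Z\Big),\qquad V^2:=\sup_{\theta\in\Theta}\sum_{j=1}^J[G_j]^2. \tag{5}$$

*Proof.* Two nearby models can produce very different simulations, because one reversed comparison changes many labels. We show that the simulation of any model is closely followed by that of a center, once a short list of corrections is supplied. There are few short lists, so all the corrected simulations can be controlled together.

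*Step 1: reference systems.* An *entry* is a triple $(j,i,k)$, made of a time $1\le j\le J$, a coordinate and a copy, together with a value. The value is a rank in $\{0,\dots,N-1\}$ if $\delta=0$, and an element of $\{-1,0,1\}$ if $\delta>0$. There are at most $Z^2$ entries. A *list* is a set of entries with distinct triples.

A center $\theta'$ and a list define a *reference system* $(\tilde x_k^j)$. It is the algorithm for $\theta'$, with the following change.

If $\delta=0$, put $\eta=J\Lambda\varepsilon$. To form the order $\prec_i$ at time $j$, place the listed copies at their listed ranks. Fill the other ranks with the remaining copies in their usual order. Use this order if it is well defined and satisfies
$$k\prec_ik'\ \Longrightarrow\ \tilde x^j_{k,i}\le\tilde x^j_{k',i}+2\eta . \tag{6}$$
Otherwise use the usual order. Call $(j,i,k)$ *critical* if $|\tilde x^j_{k,i}-\tilde x^j_{k',i}|\le2\eta$ for some $k'<k$.

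If $\delta>0$, put $\eta=0$. After rounding, add to each listed coordinate $\delta$ times its listed value. Call $(j,i,k)$ *critical* if this coordinate, before rounding, is within $\varepsilon$ of $\delta(\mathbb Z+\frac12)$.

In both cases, the states and labels at time $j$ depend only on $Y^1,\dots,Y^j$, and (6) holds.

*Step 2: every model is followed by a reference system.* Fix the driver, a model $\theta$, and a center $\theta'$ within $\varepsilon$ of it. We construct, by induction on $j$, a list with two properties. All its triples are critical in its own reference system, and this system gives each copy the same labels as the simulation $(x^j_k)$ of $\theta$. At time $0$ the two systems coincide.

Let $\delta=0$, and suppose that the labels agree before time $j$. Each copy has then received the same inputs in both systems, so $|x^j_k-\tilde x^j_k|\le\eta$ by (iii). List every critical triple at time $j$, with its rank in the simulation of $\theta$. Two unlisted copies are more than $2\eta$ apart in the coordinate concerned, since otherwise the one with the larger number would be critical. They are therefore in the same order in both systems. The list thus reproduces the orders for $\theta$, and these orders satisfy (6).

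Let $\delta>0$, and suppose that the states agree at time $j-1$. The labels then agree, and the new coordinates differ by at most $\varepsilon\le\delta$ before rounding. After rounding they differ by at most $\delta$, and only at critical triples. Listing these differences makes the states agree at time $j$.

In both cases the two final estimates differ by at most $\Lambda\eta+\varepsilon$. Telescoping the functions $\psi_j$ of $\theta'$ along the chain of $\theta$ gives $|\mu(\theta)-\mu(\theta')|\le(J\Lambda+1)\varepsilon$. Hence $\operatorname{Err}(\theta)$ exceeds the error of the reference system by at most $C/Z$.

*Step 3: the lists are short.* Fix a center and a list. At step $j$, first reveal the leading $m$ digits of all coordinates of $Y^j$. They determine which point drives each copy. In each of the last $d$ coordinates, the $N$ points have distinct strings of $m$ leading digits. The inputs of the copies are therefore conditionally independent, and each is uniform on a cube of volume $N^{-d}$.

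Reveal these inputs in the order $k=0,1,\dots,N-1$. By (i), each new coordinate has, before rounding, a conditional density at most $N^d\Lambda$. Whether $(j,i,k)$ is critical is known once the input of $k$ is revealed. The conditional probability of this event is at most
$$N\cdot4\eta\cdot N^d\Lambda\quad(\delta=0),\qquad\qquad \frac{4\Lambda}{\delta}\cdot2\varepsilon\cdot N^d\Lambda\quad(\delta>0).$$
In the second case we used that at most $4\Lambda/\delta$ rounding thresholds lie within $\varepsilon$ of the support. Both quantities are at most $Z^{d+4}\varepsilon=Z^{-3s}$.

A list of $K$ entries involves at least $K/s$ distinct pairs $(j,k)$. Its triples are thus all critical with probability at most $Z^{-3K}$. Take $K=\lceil2p/\log Z\rceil$. Outside an event of probability
$$e^pZ^{2K}Z^{-3K}\le e^{-p},$$
no center has a list of $K$ entries whose triples are all critical.

Suppose that a list from Step 2 has at least $K$ entries. Keep its first $K$ entries in order of time. Criticality at time $j$ depends only on the entries at earlier times, so these $K$ triples remain critical in the truncated system. Outside the event above, every list from Step 2 therefore has fewer than $K$ entries.

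*Step 4: the error of one reference system.* Fix a center and a list. Put
$$\hat x^j_{k,i}=\max\{\tilde x^j_{k',i}:k'\preceq_ik\}.$$
By (6), $|\hat x^j_k-\tilde x^j_k|\le2\eta$. The states $\hat x^j_k$ lie in $E$, their diameter is at most $2\max_k|\tilde x_k^j|$, and the labels in use form an exact batch sort of them. Let $\xi_k^j$ be the input of copy $k$ at step $j$, and put
$$D_j=\frac1N\sum_k\big(G_j(\hat x_k^{j-1},\xi_k^j)-\psi_{j-1}(\hat x_k^{j-1})\big).$$
Telescoping and (ii) give
$$\Big|\frac1N\sum_k\psi_J(\tilde x_k^J)-\psi_0(0)-\sum_{j=1}^JD_j\Big|\le2J\Lambda\delta+4J\Lambda^2\eta\le2J\Lambda\delta+\frac1Z. \tag{7}$$

Each $\xi_k^j$ has the law of $\xi_j$ and is independent of $Y^1,\dots,Y^{j-1}$. The $D_j$ are thus martingale differences, and each copy is a perturbed chain. By (v),
$$\big\|\max_k|\tilde x^j_k|\big\|_p\le N^{1/p}M\le eM.$$
Apply Lemma 2 conditionally on the past, and then (3). Since $m\le Cp$ and $d+1\le n$,
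$$\Big\|\sum_jD_j\Big\|_p\le \mathcal B:=C(1+R)^dMp^{2n}VN^{-1/2}.$$
By Markov's inequality, $|\sum_jD_j|>e^7\mathcal B$ has probability at most $e^{-7p}$.

There are at most $2e^pZ^{2(K-1)}\le2e^{5p}$ reference systems with fewer than $K$ entries. Outside an event of probability $2e^{-2p}\le e^{-p}$, they all satisfy $|\sum_jD_j|\le e^7\mathcal B$. Together with (7) and Steps 2 and 3, this proves (5). ∎

## 4. Examples

In Sections 4.1–4.3, a balanced choice of batch sizes is fixed for each $m$. The exponent $\kappa$ depends only on $s$ and $d$. The constants $C$ may depend on the class of models and, in the statements, on the driver. They never depend on $N$, $J$ or the individual model.

### 4.1. Contracting chains

Fix $Q$ and a compact box $E$. For integers $r\ge d+1$ and $A\ge2$, let $\mathcal C(r,A)$ consist of the homogeneous chains with transition map $\varphi$, any starting point in $E$, and payoff $f$, such that:

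- $\varphi$ and $f$ have $C^r$ norm at most $A$;
- each $\varphi(\cdot,\xi)$ has Lipschitz constant at most $1-1/A$;
- for every $x$, each coordinate of $\varphi(x,\xi_1)$ has a density bounded by $A$.

**Corollary 1.** *For almost every driver and all $r,A$, there is $C$ such that, for all $N$ and $J$,*
$$\sup_{\theta\in\mathcal C(r,A)}\operatorname{Err}(\theta)\le C\,(NJ)^{\kappa/r}\,N^{-\frac12-\frac1{2s}}. \tag{8}$$
*On the subclass where $\varphi$ and $f$ extend holomorphically, with bound $A$, to the complex $1/A$-neighborhoods of their domains, $(NJ)^{\kappa/r}$ can be replaced by $\log^\kappa(2NJ)$.*

*Proof.* Put $L=1-1/A$, and let $\Phi_l$ be a composition of $l$ maps $\varphi(\cdot,\xi)$. Then $\|D\Phi_l\|\le L^l$. For $2\le q\le d+1$, the chain rule and induction on $q$ give
$$\|D^q\Phi_{l+1}\|\le L\|D^q\Phi_l\|+CL^{2l},$$
and hence $\|D^q\Phi_l\|\le CL^l$. It follows that $\|G_j\|_*\le CL^{J-j}$ and $V\le C\rho$. Conditions (i)–(iii) and (v) hold with constant $\Lambda$ and $M$.

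On a box of dimension $n$, the logarithm of the $\varepsilon$-covering number is $O(\varepsilon^{-n/r})$ for a ball of $C^r$, and $O(\log^{n+1}(1/\varepsilon))$ for the analytic class [8]. The centers can be moved into our class by doubling the radius. We may therefore take
$$p=C(NJ)^{(3s+d+4)n/r}\qquad\text{or}\qquad p=C\log^{n+1}(2NJ),$$
respectively. The failure probabilities in Theorem 1 are at most $2(NJ)^{-2}$, which is summable over $(m,J)$. By the Borel–Cantelli lemma, (5) almost surely fails for only finitely many pairs. These pairs, and the finitely many $m$ with $d_s<t$, are absorbed in $C$ because $\operatorname{Err}\le2A$. Finally, there are countably many classes. ∎

### 4.2. Diffusions

Here $E=\mathbb R^s$, $h=1/J$, and each $Q_i$ is the standard normal quantile function. Consider the Euler scheme
$$X_j=X_{j-1}+h\,v(X_{j-1})+\sqrt h\,\sigma(X_{j-1})\,\xi_j .$$
Let $\mathcal D(r,A)$ be the following class. The starting point lies in $[-A,A]^s$. The functions $v,\sigma,f$ have $C^r$ norm at most $A$ and are constant outside this cube. For every $x$, each row of $\sigma(x)$ has an entry of absolute value at least $1/A$. Ellipticity is not required. The error is measured against the expectation under the Euler scheme.

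**Corollary 2.** *With precision $\delta=(NJ)^{-2}$, almost every driver satisfies (8) on every class $\mathcal D(r,A)$ with $r\ge d+1$. The same holds with $\delta=0$ on the subclass where $\sigma$ does not depend on $x$.*

*Proof.* Let $R_0=(8\log(NJ))^{1/2}$ and $R=R_0+1$. On the two tails where $|Q_i|>R_0$, replace $Q_i$ by increasing linear maps onto $[-R,-R_0]$ and $[R_0,R]$. The simulations of all models are unchanged unless an input falls in a tail. This has probability at most $d(NJ)^{-3}$, which is summable. The expectations change by at most $CJ(NJ)^{-4}$. The coordinates of the modified inputs are centered, have densities at most $1$, and have moments bounded uniformly in $N$ and $J$.

Each derivative $\zeta$ of the state with respect to an earlier state, of order at most $d+1$, satisfies a recursion
$$\zeta_l=\zeta_{l-1}+h\,(Dv\,\zeta_{l-1}+P_{l-1})+\sqrt h\,(D\sigma\,\zeta_{l-1}+P'_{l-1})\,\xi_l .$$
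Here $P$ and $P'$ are polynomials in the derivatives of lower order, with bounded coefficients. By (3), Gronwall's lemma and induction on the order, every moment of $\zeta_l$ is bounded uniformly in $N$ and $J$. The derivatives of $\psi_j$ up to order $d+1$ are therefore uniformly bounded.

Each derivative of $G_j$ in $\xi$ brings a factor $\sqrt h$. Thus $\|G_j\|_*\le CR\sqrt h$, and $V\le CR\rho$. Conditions (i) and (ii) hold with $\Lambda=CR\sqrt J$, so $Z\le C(NJ)^4$. If $\sigma$ is constant, (iii) holds with $L_j=1+Ch$. By (3), we may take $M=CR\sqrt p$.

The distance between two models is at most $CR$ times the distance between their data. So (iv) holds with $p=C(NJ)^{c/r}$, where $c$ depends only on $s$ and $d$. We conclude as in Corollary 1. ∎

### 4.3. European put on the maximum of several assets

Let $s=d$ assets follow correlated geometric Brownian motions, simulated at $J$ equally spaced dates of $[0,1]$. The batch sort is unchanged when prices are replaced by their logarithms. The chain is then that of Section 4.2 with constant $v$ and $\sigma$. Take the payoff $f(x)=(K-\max_ie^{x_i})^+$, which is bounded and Lipschitz but not smooth. For $s=2$, this is the second example of [4] with a put in place of the call.

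**Corollary 3.** *Let the initial log-prices, $v$, $\sigma$ and $K$ range over a fixed compact set on which $\sigma$ is invertible. With $\delta=0$, almost every driver satisfies*
$$\sup_\theta\operatorname{Err}(\theta)\le C\log^\kappa(2NJ)\,\big(N^{-\frac12-\frac1{2s}}+(NJ)^{-\frac12}\big).$$

In particular, for two assets and $J\ge\sqrt N$, the error is $O(N^{-3/4}\log^\kappa(2NJ))$ for all these parameters at once.

*Proof.* Modify $Q$ and choose $\Lambda,M$ as above. The family has finitely many parameters, so we may take $p=C\log(2NJ)$. Let $\psi_j^\circ$ be the function $\psi_j$ for exact normal inputs. Then $|\psi_j-\psi_j^\circ|\le CJ(NJ)^{-4}$.

For $j<J$, $\psi_j^\circ$ is a Gaussian convolution of a Lipschitz function. Its derivatives of order $q\ge1$ are $O(((J-j)h)^{-(q-1)/2})$. In (4), take $G'=\psi_j^\circ\circ\varphi_j$, which satisfies $\|G'\|_*\le C(J-j)^{-1/2}$. For $j=J$, take $G'=0$, which gives $[G_J]\le CR\sqrt h$. Thus
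$$V^2\le C\rho^2\log(2J)+CR^2/J,$$
and we conclude as before. ∎

### 4.4. Chains on which no driver does better

The next result involves no scrambling, and $\delta=0$.

**Theorem 2.** *Let $s\ge2$. There are an input map $Q$, a compact box $E$, constants $c>0$ and $d_*$, and a family of models contained for each $r\geq d+1$ in some class $\mathcal C(r,A_r)$, with the following property. If $d_s\ge d_*$, then for any admissible nets $Y^1,Y^2$, some model of the family satisfies*
$$\operatorname{Err}(\theta)\ge c\,N^{-1/2}b^{-d_1/2}\qquad\text{at }J=2 .$$
*For balanced batch sizes, the right side is of order $N^{-1/2-1/(2s)}$.*

*Proof.* *The family.* Put $\gamma=1/(b+1)$. Let $Q_1(u)=u$ for $u<\gamma$, and $Q_1(u)=u+1$ for $u\ge\gamma$. The other input coordinates are uniform and are not used, so we write $\xi=Q_1(u)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\gamma]$ and to $1$ on $[\gamma+1,\infty)$. The smooth function $U(\xi)=\xi-\chi(\xi)$ recovers $u$ from $\xi$. Take the starting point $0$, the payoff $f(x)=x_1$, and the transition $x\mapsto x'$ given by
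$$x_1'=\xi+c_0\,\chi(x_1)\,U(\xi)^q,$$
$$x_2'=\dots=x_s'=(1-\chi(\xi))(U(\xi)-\gamma)+\chi(\xi)\big(\lambda(U(\xi)-\gamma)+\omega/N\big).$$
The parameters are $q\in\{1,2,3,4\}$, $\lambda\in[L,2L]$ and $\omega/N\in[-5L,5L]$. The constant $L\ge1$ will be chosen below.

For a small constant $c_0>0$, the transition is $\frac12$-Lipschitz in $x$. Each new coordinate has slope at least $1$ in $u$ on each side of $\gamma$, so its density is at most $2$. On a large enough cube $E$, the family therefore lies in some $\mathcal C(r,A_r)$ for every $r$.

*Reduction to an interleaving problem.* Call a copy *low* or *high* according as its first input satisfies $u<\gamma$ or $u\ge\gamma$. After step 1, the first sort arranges the copies by $u$ in batches of size $H=Nb^{-d_1}$. The fractional part of $\gamma b^{d_1}$ is $\gamma$ or $1-\gamma$. One batch thus contains at least $\gamma H-1$ copies of each kind, and every other batch contains only one kind.

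In this mixed batch, denote the values of $N(u-\gamma)$ by
$$-H\le\alpha_0<\alpha_1<\dots<0\le\beta_0<\beta_1<\dots<H.$$
By admissibility, there is one value in each of $H$ consecutive unit intervals.

The remaining sorts arrange this batch by the numbers $\alpha_k$ and $\tau_i:=\lambda\beta_i+\omega$, and assign the labels in lexicographic order. We discard the null set of parameters that produce ties. The high copy $i$ then has rank $i+\nu(\tau_i)$, where $\nu(\tau)=\#\{k:\alpha_k<\tau\}$. Let $z_l$ be the first input coordinate that $Y^2$ gives to the label of rank $l$ in this batch. Put
$$F_q(\lambda,\omega)=\sum_i\big(z_{i+\nu(\tau_i)}\big)^q.$$
The estimate after step 2 is $c_0F_q/N$ plus a term independent of $(\lambda,\omega)$. The exact value does not depend on $(\lambda,\omega)$ either. It suffices to show that, for some $q$, two values of $F_q$ differ by at least $c\sqrt H$.

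*Averaging.* Fix an integer $k_0$ with $b^{k_0}\ge72$. Put $T_0=b^{k_0+t}$ and take $d_*\ge k_0+t$. Choose three independent random variables:

- $\lambda/L$ has a fixed smooth density supported in $[1,2]$;
- $\omega/(LH)$ has a fixed smooth density supported in $[-4,1]$ and positive on $[-3,0]$;
- $T$ is uniform on $[0,T_0]$.

Both $(\lambda,\omega)$ and $(\lambda,\omega+T)$ are allowed parameters. Write
$$F_q(\lambda,\omega+T)-F_q(\lambda,\omega)=\sum_i\Delta_i^q,\qquad \Delta_i^q=g_i(\tau_i+T)-g_i(\tau_i),$$
where $g_i(\tau)=(z_{i+\nu(\tau)})^q\in[0,1]$.

A *cluster* is a maximal run of consecutive $\beta_i$ with gaps less than $\frac12$. Since $\beta_{i+2}-\beta_i>1$, it has one or two members. Let $\Delta_\Gamma^q$ be the sum of $\Delta_i^q$ over a cluster $\Gamma$. The constants below do not depend on $L$.

*Different clusters.* Let $\varrho$ be the joint density of $(\tau_i,\tau_{i'})$, with $i\ne i'$. Moving the two differences from $g_i,g_{i'}$ onto $\varrho$ gives
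$$|\mathbb E\,\Delta_i^q\Delta_{i'}^q|\le T_0^2\,\|\partial_{\tau_i}\partial_{\tau_{i'}}\varrho\|_{L^1}.$$
In the variables $(\lambda,\omega)$,
$$\partial_{\tau_i}\partial_{\tau_{i'}}=\frac{(\beta_{i'}\partial_\omega-\partial_\lambda)(\partial_\lambda-\beta_i\partial_\omega)}{(\beta_{i'}-\beta_i)^2}.$$
Since $0\le\beta_i,\beta_{i'}<H$, each factor in the numerator costs $C/L$ on the chosen density. Hence
$$|\mathbb E\,\Delta_i^q\Delta_{i'}^q|\le CL^{-2}(\beta_{i'}-\beta_i)^{-2}.$$
For members of different clusters, $|\beta_{i'}-\beta_i|\ge\max(\frac12,|i'-i|-1)$. Therefore
$$\sum_{\Gamma\ne\Gamma'}|\mathbb E\,\Delta_\Gamma^q\Delta_{\Gamma'}^q|\le CH/L^2. \tag{9}$$

*One cluster.* Let $i$ be the first member of $\Gamma$. The density of $\tau_i$ is at least $c/(LH)$ on $[-H,0]$. We have $H\ge b^{d_*}$. If $d_*$ is large enough, then with probability at least $c/L$, the interval $[\tau_i,\tau_i+T_0]$ lies between the smallest and the largest $\alpha_k$. Fix such a pair $(\lambda,\omega)$. Let $w_1,w_2$ be the inputs received by the members of $\Gamma$, with $w_2=w_1$ if there is only one member.

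As $T$ varies, the rank $i+\nu(\tau_i+T)$ takes at most $T_0+2$ consecutive values. Each has probability at most $2/T_0$, because consecutive $\alpha_k$ differ by less than $2$. These ranks meet at most three aligned blocks of $T_0$ ranks. The labels of such a block form an elementary interval. By the net property, the block has exactly $b^t$ inputs in each elementary interval of length $b^{-k_0}$.

Thus at most $18b^t$ of the ranks have an input within $b^{-k_0}$ of $w_1$ or $w_2$. Their total probability is at most $36b^{-k_0}\le\frac12$. With probability at least $\frac12$, the new input of $i$ is therefore at distance at least $b^{-k_0}$ from both.

Consider $P(z)=(z-w_1)^2(z-w_2)^2$. Its sum over the inputs of $\Gamma$ then increases from $0$ to at least $b^{-4k_0}$. This increase is a linear combination of $\Delta_\Gamma^1,\dots,\Delta_\Gamma^4$, with coefficients at most $6$ in absolute value. Consequently
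$$\sum_{q=1}^4\mathbb E(\Delta_\Gamma^q)^2\ge c/L. \tag{10}$$

There are at least $(\gamma H-1)/2$ clusters. By (9) and (10),
$$\sum_{q=1}^4\mathbb E\big(F_q(\lambda,\omega+T)-F_q(\lambda,\omega)\big)^2\ge H\Big(\frac cL-\frac C{L^2}\Big).$$
A large constant $L$ makes the right side a positive multiple of $H$. ∎

### 4.5. Two choices that fail

The framework of [4] permits any initial set of small discrepancy, and takes the nets to be consecutive blocks of one low-discrepancy sequence. We used independently scrambled nets, and let the driver generate the initial states. The following examples explain why.

**Proposition 1.** *(a) For every admissible net there is an initial set, which is a $(t,m,s)$-net, with the following property. For a uniform initial law, the transition $x_i'=x_iu_1$ and the payoff $x_1$, the error after one step is $b^{-d_1}/12+O(m/N)$.*

*(b) Let $s=d=1$ and $X_j=X_{j-1}+(12/J)^{1/2}(U_j-\frac12)$, so that $X_J$ has variance $1$. If the nets $Y^j$ are admissible and are the consecutive blocks of a $(t,2)$-sequence in base $b$, then*
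$$\max_k|x_k^J|\le CNJ^{-1/2}\log(2J).$$

For $s\ge2$ and balanced batch sizes, (a) shows that no bound in terms of these discrepancies alone can be of smaller order than $N^{-1/s}$. In (b), the simulated diffusion collapses to its starting point when $J\to\infty$ with $N$ fixed.

*Proof.* (a) Let $(y_a,u_a)$ be the point with label $a$. Put
$$x_a=\big(b^{-d_1}(a_1+u_{a,1}),\,y_{a,2},\dots,y_{a,s}\big).$$
Prescribing leading digits of $x_a$ amounts to prescribing as many leading digits of $(y_a,u_a)$. The $x_a$ thus form a $(t,m,s)$-net. Since $x_a\in I_a$, the state $x_a$ receives the label $a$. Write
$$x_{a,1}u_{a,1}=\tfrac12x_{a,1}+b^{-d_1}a_1\big(u_{a,1}-\tfrac12\big)+b^{-d_1}u_{a,1}\big(u_{a,1}-\tfrac12\big).$$
Apply the Koksma–Hlawka inequality to projections of dimension one and two [14]. Up to $O(m/N)$, the three terms have averages $\frac14$, $0$ and $b^{-d_1}/12$. The exact value is $\frac14$.

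(b) For $l>t$, an aligned block of $b^l$ steps uses a $(t,m+l,2)$-net. The inputs of a fixed label $a$ during these steps thus form a $(t,l,1)$-net. Splitting $\{1,\dots,j\}$ into aligned blocks shows that the sums $S_a^j$ of the first $j$ increments of this label satisfy
$$|S_a^j|\le B:=CJ^{-1/2}\log(2J),\qquad j\le J.$$

The vector $(2Ba+S_a^j)_a$ is nondecreasing in $a$ for every $j$. It is therefore a trajectory of the algorithm, written in sorted order, from the initial vector $(2Ba)_a$. Adding the same increments to two vectors and then sorting them does not increase their distance in the maximum norm. The trajectory started at $0$ thus stays within $2BN$ of this one, and is bounded by $(4N+1)B$. ∎

## 5. Conclusion

The method of El Haddad, Lécot, L'Ecuyer and Nassif has a worst-case guarantee below the MC rate in every dimension, provided that its nets are well chosen. For smooth contracting chains with bounded coordinate densities, almost every scrambled table gives the exponent $\frac12+\frac1{2s}$, up to a factor $(NJ)^{\kappa/r}$ that becomes logarithmic for analytic models. The same exponent holds for the Euler schemes of Section 4.2. For $s\ge2$ and balanced batch sizes, no table of admissible nets achieves a larger exponent for all input laws.

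Three questions remain open: the explicit construction of a good table, a matching lower bound for all unbalanced batch sizes, and the removal of rounding for state-dependent volatility.
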